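\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title[Random constraints of arbitrary arity]{A weighting scheme for random constraints of arbitrary arity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Take $rn$ random constraints on $n$ variables over a fixed alphabet of size $q$. Each constraint reads $k$ independent random variables through independent random permutations of the alphabet, and forbids a set $B\subseteq[q]^k$ of density $p$. Let $r^*(p)=\ln q/|\ln(1-p)|$ be the first moment bound. We prove that the satisfiability transition lies between
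\[
r^*(p)-\frac{q-1}{2}-o(1)\quad\text{and}\quad r^*(p),
\]
where $o(1)\to0$ as $p\to0$, uniformly over all $k$ and all $B$. Both ends are asymptotically attained. Thus, up to $o(1)$, the ordinary clause has the lowest threshold among all Boolean constraints of its density, whatever their arity. Letting $k\to\infty$, we find the capacity of the binary perceptron with an arbitrary forbidden set of Gaussian measure $p\to0$, up to an additive $o(1)$.
\end{abstract}

\maketitle

\section{Introduction}

Fix $q\ge2$ and take $n$ variables with values in $[q]=\{1,\dots,q\}$. A \emph{literal} $\ell=(v,\pi)$ consists of a variable and a permutation of $[q]$. Its value under $\sigma\in[q]^n$ is $\ell(\sigma)=\pi(\sigma_v)$. Let $B\subset[q]^k$ have density $p=|B|/q^k\in(0,1)$. A \emph{constraint} $c=(\ell_1,\dots,\ell_k)$ is satisfied by $\sigma$ if the \emph{pattern} $c(\sigma)=(\ell_1(\sigma),\dots,\ell_k(\sigma))$ is not in $B$. The formula $F_B(n,m)$ has $m$ constraints, whose $km$ literals are independent and uniform. Let
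\begin{align*}
r_B&=\sup\Big\{r\ge0:\lim_{n\to\infty}\Pr[F_B(n,\lfloor rn\rfloor)\text{ is satisfiable}]=1\Big\},\\
\bar r_B&=\inf\Big\{r\ge0:\lim_{n\to\infty}\Pr[F_B(n,\lfloor rn\rfloor)\text{ is satisfiable}]=0\Big\}.
\end{align*}
Counting solutions gives
\begin{equation}\label{first}
r_B\le\bar r_B\le r^*(p):=\frac{\ln q}{|\ln(1-p)|}=\frac{\ln q}{p}-\frac{\ln q}{2}+O(p).
\end{equation}

Random $k$-SAT is the case $q=2$, $|B|=1$, and we then write $r_k$. Frieze and Wormald \cite{FW} showed that the first moment is asymptotically right for $k$-SAT when $k-\log_2n\to\infty$. For fixed $k$, Achlioptas and Peres \cite{AP} came within $O(k)$ of it by weighting the solutions. Gao, Liu and Xu \cite{GLX} improved their bounds for $3\le k\le7$ by giving a separate weight to clauses with exactly one true literal. Coja-Oghlan and Panagiotou \cite{CP2} matched the upper bound of \cite{DB,KKKS}, with the following result.

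\begin{theorem}[\cite{CP2}]\label{known}
As $k\to\infty$, $r_k=r^*(2^{-k})-\frac12+o(1)$.
\end{theorem}

The exact value of $r_k$ was found by Ding, Sly and Sun \cite{DSS} for large $k$ and recently by Achlioptas and Vorobyev \cite{AV} for all $k\ge3$. Much less is known for a general $B$. Montanari, Restrepo and Tetali \cite{MRT} obtained first order asymptotics for Boolean constraints that are invariant under negating all variables and obey further Fourier conditions. Wei and Ermon \cite{WE} gave bounds for general Boolean constraints, which are within a constant factor in many examples.

Here we treat every $B$ of small density, with no symmetry assumption and no relation between $k$ and $p$. A clause with one true literal stops a variable from changing its value. For general $B$ we select, in Lemma \ref{graph}, those obstructions of this kind that survive a small amount of noise. If $\Lambda(\sigma)$ is the number of variables which they leave free to change, our weighting scheme is
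\begin{equation}\label{scheme}
\omega(\sigma,F)=\begin{cases}2^{-\Lambda(\sigma)}&\text{if $\sigma$ satisfies $F$},\\ 0&\text{otherwise}.\end{cases}
\end{equation}

To state the result, take a uniform point of $B$ and change each coordinate, independently with probability $x$, to a uniformly chosen different value. Let $b(x)$ be the probability that the point leaves $B$, and put $s(B)=b(\sqrt p)/\sqrt p$.

\begin{theorem}\label{main}
For every $q\ge2$ and $\epsilon>0$ there is $p_0>0$ such that the following holds for all $k,n\ge1$ and all $B\subset[q]^k$ of density $0<p\le p_0$. If
\begin{equation}\label{density}
\frac mn\le r^*(p)-\frac{q-1}{2}\cdot\frac{q^{-s(B)}}{p}-\epsilon,
\end{equation}
then $F_B(n,m)$ is satisfiable with probability at least $1-p^{-8}/n$. Moreover, $q^{-s(B)}\le(1+\epsilon)p$.
\end{theorem}

\begin{corollary}\label{cor}
For fixed $q$ there is a function $\delta(p)$, tending to zero with $p$, such that for all $k$ and $B$,
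\[
r^*(p)-\frac{q-1}{2}-\delta(p)\le r_B\le\bar r_B\le r^*(p).
\]
Along $p=q^{-j}$, $j\to\infty$, both ends are attained up to $o(1)$, the lower one by the sets with $|B|=1$.
\end{corollary}

So the correction $\frac12$ in Theorem \ref{known} is asymptotically the largest that any Boolean constraint can have. Since $r_B\ge0$, it also follows that $|r_B-p^{-1}\ln q|$ is bounded by a constant depending only on $q$. Theorem \ref{main} locates the transition up to $o(1)$ whenever $p\to0$ and $s(B)-\log_q(1/p)\to\infty$. As $k$ may be much larger than $n$, this includes Gaussian constraints.

\begin{corollary}\label{perc}
Let $q=2$. For every $\epsilon>0$ there is $p_0>0$ with the following property. Let $d\ge1$, let $U\subset\mathbb R^d$ be a Borel set of standard Gaussian measure $p\in(0,p_0)$, and let $G_1,\dots,G_m$ be independent standard Gaussian $d\times n$ matrices. If $m/n\le r^*(p)-\epsilon$, then with probability at least $1-p^{-8}/n$ some $\sigma\in\{-1,1\}^n$ has $G_i\sigma/\sqrt n\notin U$ for all $i$.
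\end{corollary}

The first moment again rules out solutions above $r^*(p)$. For work on particular sets $U$, see \cite{APZ,DS,Hu}. We do not claim that \eqref{density} is sharp for every $B$. Our $p_0$ is very small, so we obtain no new numerical bounds for small $k$.

In Section 2 the scheme \eqref{scheme} produces many nearly orthogonal solutions, but only with exponentially small probability. Section 3 raises this probability to nearly one. Its main tool is a reverse hypercontractive inequality whose constants do not depend on the arity. Section 4 contains the applications.

\section{The Second Moment Method}

Fix $q$ and $\epsilon\in(0,1)$, and put $L=\ln(1/p)$ and $\rho=p^{1/3}$. Theorem \ref{main} says nothing about satisfiability when $n\le p^{-8}$, so we assume $n>p^{-8}$. Constants in $O(\cdot)$ depend only on $q$. The notation $o(\cdot)$ refers to $p\to0$ and is uniform in $k$, $B$, $n$ and the assignments under discussion. In particular $n+1=e^{o(pn)}$. We always take $p$ sufficiently small. After appending coordinates on which $B$ does not depend, we may assume $q^{-k}\le p^2$.

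If $\sigma$ and $\tau$ differ on $xn$ variables, their \emph{overlap} is $R=1-qx/(q-1)$. A \emph{code} is a set of assignments in which any two distinct members have $|R|\le\rho$. We need the second moment method in a form that produces codes.

\begin{lemma}\label{smm}
Let $\omega(\sigma)\ge0$ be random weights that vanish unless $\sigma$ satisfies $F$. Put $X=\sum_\sigma\omega(\sigma)$ and $X'=\sum_{\sigma,\tau:|R|>\rho}\omega(\sigma)\omega(\tau)$. Suppose that $\E[X]>0$ and
\begin{equation}\label{moments}
\E[X^2]\le e^{o(pn)}\E[X]^2,\qquad \E[X']\le e^{-\epsilon pn+o(pn)}\E[X]^2 .
\end{equation}
Then with probability at least $e^{-o(pn)}$ the solutions of $F$ contain a code of size at least $e^{\epsilon pn/3}$.
\end{lemma}

\begin{proof}
By the Paley--Zygmund inequality, $X\ge\E[X]/2$ with probability at least $e^{-o(pn)}$. By Markov's inequality, $X'>e^{-\epsilon pn/2}\E[X]^2$ with probability at most $e^{-\epsilon pn/2+o(pn)}$. Join two solutions when $|R|>\rho$. By the Motzkin--Straus theorem \cite{MS}, this graph has an independent set of size at least $X^2/X'$.
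\end{proof}

\medskip\noindent{\bf Pairs of Assignments.}
For a random constraint, $y=c(\sigma)$ is uniform, and $y'=c(\tau)$ arises from $y$ by the noise used to define $b(x)$. Write $T_Rg(y)=\E[g(y')\mid y]$. This operator multiplies the degree $j$ part of the orthogonal (Efron--Stein) decomposition by $R^j$. Let $f=\one_B$, and let $W_j$ be the squared norm of its degree $j$ part. Then
\[
Q(R):=\Pr[y,y'\in B]=\sum_{j\ge0}W_jR^j,\qquad W_0=p^2,\qquad b(x)=1-Q(R)/p .
\]
Thus $b(0)=0$, and in the range $R\ge0$ the function $b$ is increasing and concave. In particular $b(x)/x$ is non-increasing there.

We use hypercontractivity on $[q]^k$ in the following form \cite{DSC}. There is $\kappa=\kappa(q)\in(0,1]$ such that every $A\subseteq[q]^k$ satisfies
\begin{equation}\label{hyper}
\Pr[y,y'\in A]\le\Pr[y\in A]^{2/(1+|R|^\kappa)} .
\end{equation}
Taking $A=B$ gives
\begin{equation}\label{hyper2}
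Q(R)\le p^2e^{2L|R|^\kappa},\qquad W_1\le2p^2L^{2/\kappa},\qquad b(x)\ge1-e^{-\kappa Lx/2}\quad(R\ge0).
\end{equation}
The second bound follows from the first at $R=L^{-2/\kappa}$.

The next lemma is an edge-isoperimetric inequality for noise. The passage from noise to edges follows Peres \cite{Pe}.

\begin{lemma}\label{iso}
Let $N=\lceil L^{2+4/\kappa}\rceil$. For $x\le1/N$ we have $b(x)\ge x(\log_q(1/p)-o(1))$.
\end{lemma}

\begin{proof}
Let $A\subseteq[q]^N$ have density $a>0$, and let $Y$ be uniform on $A$. Let $d_i\in[1,q]$ be the number of points of $A$ that agree with $Y$ outside coordinate $i$. The chain rule for entropy and the concavity of the logarithm give
\[
\log_q|A|\ge\sum_i\E[\log_qd_i]\ge\sum_i\frac{\E[d_i-1]}{q-1}.
\]
So $Y$ has on average at least $(q-1)\log_q(1/a)$ neighbours outside $A$, out of $(q-1)N$.

Now let $A$ be the set of assignments that violate one random constraint on $N$ variables. Then $\E[a]=p$, and Jensen's inequality yields
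\[
Np\,b(1/N)\ge\E[a\log_q(1/a)]\ge p\log_q\big(p/\E[a^2]\big).
\]
Here $\E[a^2]$ is the mean of $Q(R)$ over two uniform points of $[q]^N$. By Hoeffding's inequality, $|R|>L^{-2/\kappa}$ has probability at most $2e^{-L^2/2}$. So \eqref{hyper2} gives $\E[a^2]\le(1+o(1))p^2$. This proves the claim for $x=1/N$, and concavity does the rest.
\end{proof}

The case $x=\sqrt p$ is the last assertion of Theorem \ref{main}. From now on let
\[
s=\min\{s(B),2\log_q(1/p)\},\qquad\theta=q^{-s}\le(1+o(1))p .
\]
By monotonicity it is enough to consider $F=F_B(n,m)$ with the largest $m$ allowed by \eqref{density}. Then $mp/n=\ln q-O(p)$, and the expected number of solutions is
\begin{equation}\label{mean}
\cE=q^n(1-p)^m=\exp\Big(\frac{q-1}{2}\theta n+\epsilon pn+o(pn)\Big).
\end{equation}
Given that $\sigma$ is a solution, $\tau$ is one with probability
\begin{equation}\label{pair}
P(x)=\Big(\frac{1-2p+Q(R)}{1-p}\Big)^m\le e^{-mp\,b(x)} .
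\end{equation}
Put $K(x)=\binom n{xn}(q-1)^{xn}P(x)$.

\begin{lemma}\label{count}
If $|R|\le\rho$, then $K(x)\le\cE e^{o(pn)}$. If $|R|>\rho$ and $x>9qp$, and in the case $q=2$ also $1-x>9qp$, then $K(x)\le e^{-qpn}$.
\end{lemma}

\begin{proof}
We have $\binom n{xn}(q-1)^{xn}\le e^{nH(x)}$, where $H$ is the $q$-ary entropy function in natural units. It satisfies $H(x)\le x\ln(eq/x)$ and, by Pinsker's inequality, $H(x)\le\ln q-R^2/2$.

Let $|R|\le1/2$. Then $Q(R)-p^2\le W_1|R|+4R^2Q(1/2)$, and $Q(1/2)=o(p)$. Hence
\[
\frac1n\ln\frac{K(x)}{\cE}\le-\frac{R^2}{2}+O(pL^{2/\kappa}|R|)+o(R^2)\le-\frac{R^2}{4}+o(p).
\]
Since $\ln\cE=O(pn)$ and $\rho^2=p^{2/3}$, both claims hold in this range.

Let $R>1/2$. By \eqref{pair}, $n^{-1}\ln K(x)\le H(x)-(\ln q-O(p))b(x)$. For $9qp<x\le1/N$, Lemma \ref{iso} bounds this by $x(\ln(eqp/x)+o(1))\le-x$. For $1/N<x\le L^{-1/2}$ we have $H(x)=O(x\ln L)$, while $b(x)\ge x\sqrt L/2$ by \eqref{hyper2} and concavity. So the bound $-x$ holds again. For $x>L^{-1/2}$ we have $b(x)=1-o(1)$ and $H(x)\le\ln q-1/8$.

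Finally, $R<-1/2$ occurs only for $q=2$, and then $K(x)\le K(1-x)$.
\end{proof}

\medskip\noindent{\bf The Choice of the Weighting Scheme.}
When $k$ is large, most boundary edges of $B$ may be useless, because changing a few other coordinates removes them. We extract a stable part of the boundary from a scale at which $b(x)/x$ is nearly constant. Write $y\sim z$ if $y,z\in[q]^k$ differ in exactly one coordinate.

\begin{lemma}\label{graph}
Suppose that
\begin{equation}\label{flat}
b(p^{2/3})<(s+1)p^{2/3}.
\end{equation}
Then there is a graph $G$, made of edges $y\sim z$ with $y\notin B$ and $z\in B$, whose degree function $d$ satisfies:
\begin{enumerate}
\item[(a)] $\E[d(1-f)]=\E[df]=(q-1)p(s+o(1))$;
\item[(b)] $\max d=O(p^{-2/3})$;
\item[(c)] $\E[d\,|f-T_Rf|]=o(p)$ whenever $x\le9qp$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Sigma(t)=(pt)^{-1}\sum_jW_j(1-e^{-jt})$. This equals $b(x)/t$ for $x=\frac{q-1}{q}(1-e^{-t})$. By \eqref{flat} and concavity,
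\[
s-o(1)\le\frac q{q-1}\Sigma(t)\le s+1\qquad\text{for }3p^{2/3}\le t\le p^{1/2}.
\]
This interval contains order $L$ dyadic scales. So some $t$ in it has $\Sigma(t)-\Sigma(2t)=O(1/L)$. Let $\phi=T_{e^{-t}}f$ and $h=\phi-f$. Then
\begin{equation}\label{hsmall}
\|h\|_2^2=\sum_jW_j(1-e^{-jt})^2=2pt\big(\Sigma(t)-\Sigma(2t)\big)=o(pt).
\end{equation}

Fix $y$, let $y'$ be its noisy copy at overlap $e^{-t}$, and put $f_i(a)=\E[f(y')\mid y'_i=a]$. Changing $y_i$ to $a$ changes $\phi$ by $e^{-t}(f_i(a)-f_i(y_i))$. The coordinates of $y'$ are independent, so $\Var[f(y')]\ge\sum_i\Var[f_i(y_i')]$. Also $y'_i=y_i$ with probability at least $1/2$, and every other value has probability at least $t/(2q)$. It follows that
\begin{equation}\label{grad}
\sum_{z\sim y}(\phi(z)-\phi(y))^2\le\frac{4q}{t}\phi(y)(1-\phi(y))\le\frac{4q}{t}|h(y)| .
\end{equation}

Call $y$ good if $|h(y)|\le1/4$, and let $G$ consist of all boundary edges of $B$ with two good ends. Along such an edge $\phi$ changes by at least $1/2$. So \eqref{grad} gives $d\le16q|h|/t$, which proves (b). For $x\le9qp$ we have $R\ge e^{-t}$, and hence $\|f-T_Rf\|_2\le\|h\|_2$. Now (c) follows from the Cauchy--Schwarz inequality and \eqref{hsmall}.

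To count the edges, let $\cL g(y)=q^{-1}\sum_{z\sim y}(g(y)-g(z))$. This operator multiplies the degree $j$ part by $j$. From $(1-e^{-u})e^{-u}\le ue^{-u}\le1-e^{-u}$ we get
\[
\langle f,\cL\phi\rangle\ge p\Sigma(t)-\|h\|_2^2/t,\qquad\|\cL\phi\|_2\le\|h\|_2/t .
\]
Let $\chi$ be $2\phi-1/2$ truncated to $[0,1]$. Then $\chi=f$ at good points and $|\chi-f|\le2|h|$ everywhere. Therefore $\langle\chi,\cL\phi\rangle\ge p\Sigma(t)-o(p)$. On the other hand,
\[
2q\langle\chi,\cL\phi\rangle=\E\sum_{z\sim y}(\chi(y)-\chi(z))(\phi(y)-\phi(z))\le\E[d]+O(\|h\|_2^2/t).
\]
Indeed, a term with two good ends is at most $1$, and it vanishes unless the edge is in $G$. Every other term is at most $2(\phi(y)-\phi(z))^2$, and we apply \eqref{grad} at an end where $|h|>1/4$.

Thus $\E[df]=\E[d]/2\ge(q-1)p(s-o(1))$. Deleting an edge lowers $\E[df]$ by $q^{-k}\le p^2$ and preserves (b) and (c). So we may delete edges until (a) holds.
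\end{proof}

Let $\sigma$ satisfy a constraint $c$ whose $i$th literal is $(v,\pi)$. We say that this position \emph{blocks} the value $a\ne\sigma_v$ at $v$ if $G$ joins $c(\sigma)$ to the pattern obtained by changing its $i$th coordinate to $\pi(a)$. A violated constraint blocks nothing. A variable $v$ is \emph{loose} if some $a\neq\sigma_v$ is not blocked at $v$. Let $\Lambda(\sigma)$ be the number of loose variables. This completes the definition of \eqref{scheme}.

For $k$-SAT, a weight of this form is an averaged version of the local maximality condition of \cite{DB,KKKS}. The idea of favouring small clusters in a second moment argument appears in \cite{CP1}.

\medskip\noindent{\bf The Calculations for Weighting Scheme (\ref{scheme}).}
Write $\E_{\sigma,\tau}$ for expectation given that $\sigma$ and $\tau$ are solutions.

\begin{lemma}\label{weights}
Assume \eqref{flat}. There is a number $0\le\alpha\le(q-1)\theta+o(p)$ such that
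\begin{align}
\E_{\sigma,\sigma}[2^{-\Lambda(\sigma)}]&\ge e^{-\alpha n/2-o(pn)},\label{w1}\\
\E_{\sigma,\tau}[2^{-\Lambda(\sigma)-\Lambda(\tau)}]&\le e^{-\alpha n+o(pn)}&&\text{if }|R|\le\rho,\label{w2}\\
\E_{\sigma,\tau}[4^{-\Lambda(\sigma)}]&\le4^{-xn}e^{-3\alpha n/4+o(pn)}&&\text{if }x\le9qp.\label{w3}
\end{align}
\end{lemma}

\begin{proof}
Fix $\sigma$ and $\tau$, possibly equal. The \emph{record} of a position in a constraint is $(v,I,I')$, where $v$ is its variable and $I,I'$ are the sets of values that it blocks for $\sigma$ and for $\tau$. Discard the records with $I=I'=\emptyset$. Let $\nu(v,I,I')$ be the expected number of occurrences of a record in the unconditioned formula. By Lemma \ref{graph}(a), the total mass of $\nu$ is $O(Ln)$.

The symmetries of the Hamming space $[q]^n$ that fix $\sigma$ and $\tau$ divide the records into $O(1)$ orbits, and $\nu$ is constant on each. An orbit lies over $V_+=\{v:\sigma_v=\tau_v\}$ or over its complement $V_-$. Call it large if that set has at least $n/(2q)$ elements.

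Condition on $\sigma,\tau$ being solutions, and reveal all patterns $c(\sigma),c(\tau)$. The literals remain independent, and each record is uniform on an orbit determined by the patterns. The number $M_O$ of records in an orbit $O$ is a sum of $m$ independent terms of size $O(p^{-2/3})$. Its mean is at most $\nu(O)/(1-2p)$, and it equals $\nu(O)/(1-p)$ if $\sigma=\tau$. By Bernstein's inequality, except with probability $e^{-p^{9/10}n}$, all orbits satisfy
\[
M_O\le\nu(O)+p^{1/10}n,\qquad\text{and if $\sigma=\tau$ also}\quad M_O\ge\nu(O)-p^{1/10}n .
\]
Call such patterns typical.

Consider the Poisson model in which each record of a large orbit occurs an independent Poisson number of times, with mean $\nu+p^{1/20}$. For typical patterns, it can be coupled to contain the true records of the large orbits, except with probability $e^{-p^{9/10}n}$. If $\sigma=\tau$, the model with means $(\nu-p^{1/20})_+$ can likewise be coupled to be contained in them. These exceptional probabilities are negligible beside the right sides of \eqref{w1}--\eqref{w3}, which are $e^{-O(pn)}$. Adding records can only decrease $\Lambda$.

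In both Poisson models the variables are independent. A nonempty set $A\subseteq[q]\setminus\{\sigma_v\}$ is entirely unblocked for $\sigma$ with probability
\[
(1+o(1))\exp\Big(-\sum_{I\cap A\neq\emptyset}\ \sum_{I'}\nu(v,I,I')\Big).
\]
The double sum depends only on $|A|$, and not on $v$, $\sigma$ or $\tau$. For $|A|=1$ it equals $m\E[df]/((q-1)n)=s\ln q+o(1)$. By inclusion and exclusion, $v$ is loose with probability $\alpha+o(p)$, where $\alpha\le(q-1)\theta+o(p)$ does not depend on $v$, $\sigma$ or $\tau$. This proves \eqref{w1}.

Let $|R|\le\rho$, so that all orbits are large. Let $u_i\le qp$ be the density of the points outside $B$ that have an edge of $G$ in direction $i$. Then $\sum_iu_i=O(pL)$. By \eqref{hyper}, the records with both $I$ and $I'$ nonempty have mass at most $m\sum_iu_i^{3/2}=o(n)$, hence mass $o(1)$ at each variable. So $v$ is loose for both assignments with probability $O(\theta^2)$. Each variable therefore contributes a factor $1-\alpha+o(p)$, and \eqref{w2} follows.

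Let $x\le9qp$. For one constraint with patterns $y,y'$, let $j$ count the coordinates $i$ such that changing $y_i$ to $y_i'$ follows an edge of $G$. Let $M$ be the sum of $j$ over all constraints. It is determined by the patterns, and at least $xn-M$ variables of $V_-$ are loose for $\sigma$. For typical patterns, the variables of $V_+$ contribute at most $e^{-3\alpha n/4+o(pn)}$. It remains to show that $\E_{\sigma,\tau}[4^M]\le e^{o(pn)}$.

Write $4^j-1=3j+\sum_{i\ge2}3^i\binom ji$. For an unconditioned constraint, $\E[\binom ji\mid y]\le(xd(y))^i/i!$. So the terms with $i\ge2$ have total mean $O(x^2\E[d^2])=o(p^2)$, by (a) and (b). Next, suppose that an edge of $G$ joins $y\notin B$ to $z$ in direction $i$. Given $y$ and $y_i'=z_i$, the probability that $y'\notin B$ is at most $(1-T_Rf(z))/(1-x)$. Summing over edges and using (c),
\[
\E[j\,\one_{y,y'\notin B}]\le2x\,\E[d\,|f-T_Rf|]=o(p^2).
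\]
Hence $\E_{\sigma,\tau}[4^M]\le(1+o(p^2))^m=e^{o(pn)}$.
\end{proof}

\begin{proposition}\label{seed}
With probability at least $e^{-o(pn)}$, the solutions of $F$ contain a code of size at least $e^{\epsilon pn/3}$.
\end{proposition}

\begin{proof}
We verify \eqref{moments}. If $q=2$, give weight zero to every assignment with fewer than $(\frac12+p^{2/3})n$ variables equal to $1$. This costs a factor $e^{-o(pn)}$ in $\E[X]$, and all remaining pairs have $1-x\ge2p^{2/3}>9qp$.

Suppose first that \eqref{flat} holds, and use \eqref{scheme}. Then $\E[X]^2\ge\cE^2e^{-\alpha n-o(pn)}$ by \eqref{w1}. By Lemma \ref{count} and \eqref{w2}, the pairs with $|R|\le\rho$ contribute at most $e^{o(pn)}\E[X]^2$ to $\E[X^2]$. The pairs with $|R|>\rho$ and $x>9qp$ contribute at most $(n+1)\cE e^{-qpn}$. For $x\le9qp$ we use $b(x)\ge sx$, \eqref{w3} and $2\omega(\sigma)\omega(\tau)\le\omega(\sigma)^2+\omega(\tau)^2$. These pairs contribute at most
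\[
\cE\,e^{-3\alpha n/4+o(pn)}\sum_{z}\binom nz\Big(\frac{(q-1)\theta}{4}\Big)^z
\le\cE\exp\Big(\frac{(q-1)\theta-3\alpha}{4}\,n+o(pn)\Big).
\]
By \eqref{mean} and $\alpha\le(q-1)\theta+o(p)$, the last two contributions are at most $e^{-\epsilon pn+o(pn)}\E[X]^2$. This is \eqref{moments}.

If \eqref{flat} fails, give weight $1$ to every remaining solution. For $x\le9qp$ we now have $b(x)\ge(s+1)x$, so these pairs contribute at most
\[
\cE\,e^{(q-1)\theta n/q+o(pn)}\le\cE^2e^{-\epsilon pn+o(pn)}.
\]
Lemma \ref{count} deals with the other pairs.
\end{proof}

\section{An Enhanced Method: Codes and Deletion}

Let $S(c)$ be the set of assignments that satisfy $c$. A \emph{pin} is one of the $qn$ sets $\{\sigma:\sigma_v=a\}$. For a function on $[q]$, a bar denotes its mean. A probability measure $\mu$ on $[q]^n$ is \emph{$\delta$-diffuse} if, for every $\varphi:[q]^n\times[q]\to\mathbb R$ and a uniform literal $\ell$,
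\[
\Var\Big[\sum_\sigma\mu(\sigma)\varphi(\sigma,\ell(\sigma))\Big]\le\delta\sum_\sigma\mu(\sigma)\,\overline{\varphi(\sigma,\cdot)^2}.
\]

\begin{lemma}\label{diffuse}
Let $\cC$ be a random code, let $0\le g\le1$, and suppose that $Z=\E\sum_{\sigma\in\cC}g(\sigma)\ge1/\rho$. Then $\mu(\sigma)=g(\sigma)\Pr[\sigma\in\cC]/Z$ is $2\rho$-diffuse.
\end{lemma}

\begin{proof}
For functions $u,u'$ on $[q]$ of mean zero, $\E[u(\ell(\sigma))u'(\ell(\tau))]=R\,\overline{uu'}$. Hence for a fixed code, by the Cauchy--Schwarz inequality,
\[
\Var\Big[\sum_{\sigma\in\cC}g(\sigma)\varphi(\sigma,\ell(\sigma))\Big]\le\Big(1+\rho\sum_{\cC}g\Big)\sum_{\cC}g\,\overline{\varphi^2}.
\]
The standard deviation of an average is at most the average of the standard deviations. Averaging over $\cC$ and using Cauchy--Schwarz again shows that $\mu$ is $(\rho+1/Z)$-diffuse.
\end{proof}

\medskip\noindent{\bf Adding One Constraint.}
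The next lemma is the reason that $k$ does not appear in our bounds. Like Borell's reverse hypercontractive inequality \cite{Bo}, it bounds a negative moment one coordinate at a time. It also allows a small fraction of the variables to be completely frozen. For perceptrons, a different estimate serves a similar purpose in \cite{NS}.

\begin{lemma}\label{reverse}
There is $\delta_0=\delta_0(q)>0$ with the following property. Let $\Gamma\ge1$. For $g:[q]^n\to[0,\infty)$ let $\|g\|=\max_\nu\sum_\sigma\nu(\sigma)g(\sigma)$, where $\nu$ ranges over a finite set of non-negative measures, not all zero. Suppose that every $g$ with values in $[(p/2)^\Gamma,1]$ has a maximizing $\nu$ for which $\mu=g\nu/\|g\|$ satisfies:
\begin{enumerate}
\item[(i)] $\mu$ is $\delta_0$-diffuse;
\item[(ii)] if $\mu(A)\ge1/(2q)$, then $\|g\one_{A\cap P}\|\ge\|g\|/(8q^2)$ for all but a fraction $\frac12e^{-q\Gamma}$ of the pins $P$.
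\end{enumerate}
Then a random constraint $c$ satisfies
\[
\Pr\big[\,\|\one_{S(c)}\|\le p^\Gamma\|\one\|\,\big]\le2(2p)^\Gamma .
\]
\end{lemma}

\begin{proof}
Let $\xi_i(\sigma)$ be the density of $B$ among the patterns that begin with $\ell_1(\sigma),\dots,\ell_i(\sigma)$. Put
\[
g_i=(1+\xi_i/p)^{-\Gamma}\in[(p/2)^\Gamma,1].
\]
We claim that $1/\|g_i\|$ is a supermartingale. Since $g_0=2^{-\Gamma}$ and $g_k\le\one_{S(c)}+p^\Gamma$, the lemma then follows from Markov's inequality.

Fix $\ell_1,\dots,\ell_{i-1}$, put $g=g_{i-1}$, and take $\mu$ as in the hypothesis. We can write
\[
1+\xi_i(\sigma)/p=(1+\xi_{i-1}(\sigma)/p)\,u(\sigma,\ell_i(\sigma)),
\]
where $u>0$ and $\overline{u(\sigma,\cdot)}=1$. Let $\Delta=\Gamma(1-u)$. Then $\overline{\Delta(\sigma,\cdot)}=0$ and $\Delta\ge-q\Gamma$. As $-\ln u\ge1-u$, we have
\[
g_i(\sigma)\ge g(\sigma)e^{\Delta(\sigma,\ell_i(\sigma))}.
\]
Put $\lambda=\ln(16q^2)$, and call $\sigma$ \emph{steep} if $\max_a\Delta(\sigma,a)>\lambda$.

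Suppose that the steep assignments have $\mu$-measure at least $1/2$. For some $a$, the set $A=\{\sigma:\Delta(\sigma,a)>\lambda\}$ has $\mu(A)\ge1/(2q)$. The set $P=\{\sigma:\ell_i(\sigma)=a\}$ is a uniform pin, and $g_i\ge e^\lambda g\one_{A\cap P}$. By (ii), $\|g_i\|\ge2\|g\|$ except with probability $\frac12e^{-q\Gamma}$. In all cases $\|g_i\|\ge e^{-q\Gamma}\|g\|$. Hence $\E[\|g\|/\|g_i\|]\le1$.

Suppose instead that the steep assignments have measure less than $1/2$. Let $\varphi=e^{\min(\Delta,\lambda)}-1$. There is $C=C(q)$ with $\overline{\varphi^2}\le C\overline\varphi$ for every $\sigma$. For steep $\sigma$ this holds because $\overline\varphi\ge e^\lambda/q-1\ge1$. For the others it holds because $|\Delta|\le q\lambda$ and $\overline\varphi=\overline{e^\Delta-1-\Delta}$. Put
\[
V=\sum_\sigma\mu(\sigma)\varphi(\sigma,\ell_i(\sigma)),\qquad w=\E[V]\in[0,e^\lambda].
\]
Then $\|g_i\|/\|g\|\ge1+V\ge\frac12e^{-q\lambda}$, and $\Var[V]\le\delta_0Cw$ by (i). Therefore
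\[
\E\Big[\frac1{1+V}\Big]=\frac1{1+w}+\E\Big[\frac{(V-w)^2}{(1+w)^2(1+V)}\Big]
\le1-\frac{w}{1+e^\lambda}+2e^{q\lambda}\delta_0Cw .
\]
This is at most $1$ when $\delta_0$ is small in terms of $q$.
\end{proof}

\medskip\noindent{\bf Concentration.}
The \emph{defect} $\operatorname{def}(\cC)$ of a code is the number of constraints of $F$ that are violated by at least one of its members. Put
\[
t_0=\lfloor p^2n\rfloor,\qquad J=\lfloor p^8n\ln q\rfloor .
\]
Following an idea of Frieze \cite{Fr}, we combine Proposition \ref{seed} with a concentration inequality.

\begin{lemma}\label{near}
Let $\Omega\subseteq[q]^n$ be obtained by fixing the values of at most $t_0$ variables. With probability at least $1/2$, $\Omega$ contains a code of size greater than $e^{t_0}$ and defect at most $J$.
\end{lemma}

\begin{proof}
Define, with the inner maximum over nonempty codes,
\[
Y(F)=\max\Big\{t_0,\ \max_{\cC\subseteq\Omega}\big(\ln|\cC|-p^{-8}\operatorname{def}(\cC)\big)\Big\}.
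\]
It is enough to prove $\Pr[Y>t_0]\ge1/2$.

Add a random constraint to an arbitrary formula, and let $D\ge0$ be the decrease of $Y$. We claim that $\E[D^2]\le5p^2$. If $Y=t_0$ beforehand, then $D=0$. Otherwise take an optimal code $\cC$, so that $|\cC|>e^{t_0}$. Let $\xi$ be the fraction of its members that violate the new constraint. We may keep these members or remove them, so $D\le\min\{p^{-8},-\ln(1-\xi)\}$. We have $\E[\xi]=p$, and by \eqref{hyper2},
\[
\Var[\xi]\le Q(\rho)-p^2+e^{-t_0}=o(p^2/L^2).
\]
Apply Lemma \ref{reverse} to $\|g\|=\sum_\cC g$ with $\Gamma=19$. Lemma \ref{diffuse} gives (i). In (ii), the quantity $\mu(A\cap P)$ has mean at least $1/(2q^2)$ and variance at most $2\rho$, so Chebyshev's inequality suffices. Thus $\Pr[1-\xi\le p^{19}]\le2(2p)^{19}$, and
\[
\E[D^2]\le4\E[\xi^2]+(19L)^2\Pr[\xi>1/2]+2(2p)^{19}p^{-16}\le5p^2 .
\]

Expose the constraints $c_1,\dots,c_m$ in order, and let $D_i$ be the conditional mean of $Y(F-c_i)-Y(F)$ given $c_1,\dots,c_i$. The $i$th increment of the Doob martingale of $Y$ is $-D_i$, centred. We have $D_i\ge0$ and $\E[D_i^2\mid c_1,\dots,c_{i-1}]\le5p^2$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, it follows that
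\[
\Pr[Y\ge\E[Y]+z]\le e^{-z^2/(10p^2m)}\quad(z\ge0),\qquad\Var[Y]\le5p^2m=O(pn).
\]

The cube is the union of at most $q^{t_0}=e^{o(pn)}$ subcubes parallel to $\Omega$, and these are equivalent under symmetries of the law of $F$. So Proposition \ref{seed} gives $\Pr[Y\ge\epsilon pn/3-o(pn)]\ge e^{-o(pn)}$. Comparing with the tail bound, we get $\E[Y]\ge\epsilon pn/4$. Chebyshev's inequality finishes the proof.
\end{proof}

\medskip\noindent{\bf Removing the Defect.}
We now adapt the deletion argument of OpenAI \cite{OA}, as presented by Panchenko \cite{Pa}, which rests on Carenini's comparison of short and long clauses \cite{Ca}. The use of survival times and the summation over the number of deletions are taken from these works. Their estimates concern clauses and depend on $k$. We replace them by Lemma \ref{kill}.

A \emph{test} is the union of two independent uniform pins. Take independent tests, independent of all constraints, and let $A_t$ be the intersection of the first $t$ of them. A \emph{family} $\cF$ is a nonempty collection of codes that is closed under taking subsets. Let $N(\cF)$ be the largest size of a code in $\cF$, and let $\cF|A$ consist of the codes in $\cF$ that lie in $A$.

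\begin{lemma}\label{kill}
Let $u\ge1/p$ and $M\ge e^u$ be integers. If $\Pr[N(\cF|A_u)\ge M]\ge1/2$, then a random constraint $c$ satisfies
\[
\Pr[N(\cF|S(c))<Me^{-u}]\le u^{-3}.
\]
\end{lemma}

\begin{proof}
Let $\eta=u^{-1/2}$ and $\Gamma=(\ln u)/(5q)$. Define
\[
Z_t(g)=\E\Big[\max_{\cC\in\cF|A_t,\ |\cC|\le M}\ \sum_{\sigma\in\cC}g(\sigma)\Big],\qquad
\|g\|=\max_{0\le t\le u}e^{\eta(t-u)}Z_t(g).
\]
This has the form required in Lemma \ref{reverse}. The measures are $\nu(\sigma)=e^{\eta(t-u)}\Pr[\sigma\in\cC]$, where $\cC$ is an admissible code chosen as a function of $A_t$. By assumption, $\|\one\|\ge M/2$.

Let $g$ have values in $[(p/2)^\Gamma,1]$. Since $u\ge1/p$, we have $\|g\|\ge Me^{-O(\ln^2u)}\ge1/\rho$. So Lemma \ref{diffuse} gives (i).

For (ii), let $g'=g\one_A$ with $\mu(A)\ge1/(2q)$. Then $\|g'\|\ge\|g\|/(2q)>Me^{-\eta u}$. Hence the maximum defining $\|g'\|$ is attained at some $t\ge1$, and $Z_t(g')\ge e^{-\eta}Z_{t-1}(g')$. Call a pin $P$ bad if $Z_{t-1}(g'\one_P)<Z_{t-1}(g')/4$, and let $z$ be the fraction of bad pins. The functional $Z_{t-1}$ is monotone and subadditive. Conditioning on the last test $P\cup P'$ therefore gives
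\[
Z_t(g')=\E[Z_{t-1}(g'\one_{P\cup P'})]\le(1-z^2/2)Z_{t-1}(g').
\]
Thus $z\le\sqrt{2\eta}\le\frac12u^{-1/5}=\frac12e^{-q\Gamma}$. Every other pin satisfies
\[
\|g'\one_P\|\ge e^{-\eta}\|g'\|/4\ge\|g\|/(8q^2).
\]

By Lemma \ref{reverse}, except with probability $2(2p)^\Gamma\le u^{-3}$, we have
\[
N(\cF|S(c))\ge\|\one_{S(c)}\|>p^\Gamma M/2\ge Me^{-u}.\qedhere
\]
\end{proof}

Define the \emph{lifetime} of a family by
\[
T(\cF)=\min\{t\ge0:N(\cF|A_t)<e^t\}.
\]
Once this inequality holds, it holds at all later times.

\begin{lemma}\label{life}
For every family $\cF$ and a random constraint $c$,
\[
\E\big[(T(\cF)-T(\cF|S(c)))^2\big]\le160p^{-2}.
\]
\end{lemma}

\begin{proof}
Write $T=T(\cF)$ and $T'=T(\cF|S(c))\le T$. Let $\Phi_t$ be the conditional mean of $(T-t)_+$ given the first $t$ tests. As $t$ grows, the family $\cF|A_t$ shrinks and the required size grows. So $\Phi_t$ is non-increasing along every sequence of tests.

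Condition on the first $t$ tests, suppose that $\Phi_t\ge\gamma:=4/p$, and put $u=\lfloor\Phi_t/2\rfloor$. By monotonicity, $\Phi_t\le u+\Phi_t\Pr[T>t+u]$. Hence $\Pr[T>t+u]\ge1/2$. Lemma \ref{kill}, applied to $\cF|A_t$ with $M=\lceil e^{t+u}\rceil$, shows that $T'\le t$ has conditional probability at most $u^{-3}\le(\gamma/\Phi_t)^3$.

We have $(T-T')^2\le2\sum_t\one_{T'\le t}(T-t)_+$. The event $T'\le t$ depends only on $c$ and the first $t$ tests. So
\[
\E[(T-T')^2]\le2\,\E\sum_{t<T}\Phi_t\min\{1,(\gamma/\Phi_t)^3\}.
\]
The expected number of $t<T$ with $\Phi_t\le z$ is at most $z$, as one sees by stopping at the first such $t$. Thus the terms with $\Phi_t\le\gamma$ contribute at most $\gamma^2$ to the expected sum. For $i\ge1$, those with $2^{i-1}\gamma<\Phi_t\le2^i\gamma$ contribute at most $2^{2-i}\gamma^2$. The right side is therefore at most $10\gamma^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
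Let $\cF_j(F)$ be the family of codes of defect at most $j$, and put $T_j=T(\cF_j(F))$.

We first bound $\E[T_J]$ from below. The probability that, for some $j$, there are $j$ of the first $t_0$ tests which involve fewer than $j$ variables is at most
\[
\sum_{j\ge1}\binom{t_0}j\binom nj\Big(\frac jn\Big)^{2j}\le\sum_{j\ge1}(e^2p^2)^j\le\frac12 .
\]
Otherwise Hall's theorem gives each test a variable of its own. Then $A_{t_0}$ contains a subcube with $t_0$ fixed variables, which is independent of $F$. By Lemma \ref{near}, $\Pr[T_J>t_0]\ge1/4$. So $\E[T_J]\ge t_0/4$.

Next suppose that $T_j>T_{j-1}$. Take $\cC\in\cF_j(F)$ with $\cC\subseteq A_{T_j-1}$ and $|\cC|\ge e^{T_j-1}$. Its defect is exactly $j$. For each of the $j$ constraints $c$ responsible for the defect, we have $\cC\in\cF_{j-1}(F-c)$. Also $\cF_{j-1}(F-c)|S(c)\subseteq\cF_{j-1}(F)$. Therefore
\[
j(T_j-T_{j-1})^2\le\sum_{c\in F}\Big(T\big(\cF_{j-1}(F-c)\big)-T\big(\cF_{j-1}(F-c)|S(c)\big)\Big)^2 .
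\]
Each $c$ is independent of $F-c$, so the right side has mean at most $160mp^{-2}$ by Lemma \ref{life}. Summing over $j$ gives
\[
\E[T_J-T_0]\le\sum_{j=1}^J\frac1p\sqrt{\frac{160m}{j}}=O(p^{5/2}n).
\]
Hence $\E[T_0]\ge t_0/5$.

Finally, let $\Psi(F)=\E[T_0\mid F]$. Since $\cF_0(F)=\cF_0(F-c)|S(c)$, the Efron--Stein inequality and Lemma \ref{life} give $\Var[\Psi]\le160mp^{-2}$. An unsatisfiable formula has $\Psi=0$. By Chebyshev's inequality,
\[
\Pr[F\text{ is unsatisfiable}]\le\frac{4000\,m}{p^2t_0^2}=O(p^{-7}/n)\le p^{-8}/n.\qedhere
\]
\end{proof}

\section{Use of the Method}

The inequalities of Corollary \ref{cor} follow from Theorem \ref{main} and \eqref{first}. We show that both are sharp, and then pass to the Gaussian limit.

\medskip\noindent{\bf One Forbidden Pattern.}
Let $|B|=1$, so that $p=q^{-k}$, and let $r=r^*(p)-(q-1)/2+\epsilon$. We use the argument of \cite{DB,KKKS}. Define blocking by means of all boundary edges of $B$. For fixed $k$, with high probability at most $\ln n$ variables occur twice within a constraint. If the formula is satisfiable, choose a solution that maximizes $\sum_v\sigma_v$. At every other variable $v$, all values $a>\sigma_v$ are blocked.

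Given that $\sigma$ is a solution, each constraint independently blocks at most one pair $(v,a)$, and it blocks a given pair with probability $kp/((1-p)n)$. As $n\to\infty$, the probability that a pair stays unblocked tends to $\theta'=e^{-rkp/(1-p)}=(1+o(1))p$. The events that different pairs are blocked are negatively associated \cite{DR}. Summing over $\sigma$ and over the choices of exceptional variables, the expected number of such solutions has exponential rate at most
\[
r\ln(1-p)+\ln\sum_{j=0}^{q-1}(1-\theta')^j=-\epsilon p+o(p).
\]
Thus $\bar r_B\le r^*(p)-(q-1)/2+o(1)$.

\medskip\noindent{\bf Sets with a Larger Boundary.}
Suppose that a point of $B$ has on average $(q-1)s_0$ neighbours outside $B$. Then $b(x)=s_0x+O(k^2x^2)$, so $s(B)=s_0+O(k^2\sqrt p)$. The set defined by $y_1=y_2,\dots,y_{2j-1}=y_{2j}$ has $p=q^{-j}$ and $s_0=2j$. Theorem \ref{main} gives $r_B\ge r^*(p)-o(1)$, which completes the proof of Corollary \ref{cor}.

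The same conclusion holds if $q=2$ and every clause must have at least two true literals. In that case $p=(k+1)2^{-k}$ and $s_0=k(k-1)/(k+1)$, so $2^{-s(B)}/p=O(1/k)$.

\begin{proof}[Proof of Corollary \ref{perc}]
Fix $n$ and $m$, and identify $[2]$ with $\{-1,1\}$. Suppose first that $U$ is a finite union of boxes. Let $B_k$ be the set of $d\times k$ sign matrices whose vector of row sums lies in $\sqrt k\,U$. By the central limit theorem, the set $S(c)$ converges in law to $\{\sigma:G_1\sigma/\sqrt n\notin U\}$ as $k\to\infty$. The density of $B_k$ and each value $b(x)$ converge to their Gaussian counterparts. A Borel set can be approximated in Gaussian measure by finite unions of boxes, so a diagonal argument gives such a sequence $B_k$ for every $U$.

We bound $s(B_k)$ by the rotation argument of \cite{KO}. For independent standard Gaussian vectors $g,g'$, put $g_\vartheta=g\cos\vartheta+g'\sin\vartheta$. Let $j=\lceil p^{-1/4}\rceil$. A union bound over $j$ equal steps gives
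\[
p(1-p)=\Pr[g_0\in U,\ g_{\pi/2}\notin U]\le j\,\Pr[g_0\in U,\ g_{\pi/(2j)}\notin U].
\]
The angle $\pi/(2j)$ corresponds to noise $x=\sin^2(\pi/(4j))<\sqrt p$. Hence $\liminf_k s(B_k)\ge(1-p)/(j\sqrt p)\ge p^{-1/4}/2$. For small $p$ and large $k$, the middle term of \eqref{density} is then less than $\epsilon/4$. Apply Theorem \ref{main} with $\epsilon/2$ and let $k\to\infty$.
\end{proof}

The table collects these cases. In each, the transition is located up to $o(1)$ as $p\to0$.

\begin{center}
\begin{tabular}{lcc}
forbidden set & $p$ & transition\\
\hline
one pattern in $[q]^k$ & $q^{-k}$ & $r^*(p)-(q-1)/2$\\
$j$ disjoint equalities all hold & $q^{-j}$ & $r^*(p)$\\
at most one true literal ($q=2$) & $(k+1)2^{-k}$ & $r^*(p)$\\
any Borel $U\subset\mathbb R^d$ (perceptron) & Gaussian measure of $U$ & $r^*(p)$
\end{tabular}
\end{center}

\end{document}
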